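# How Fast Can Cautiousness Increase? A Speed Limit for Increasingly Cautious Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Increasingly Cautious R-MAX (ICR) and Increasingly Cautious V-MAX (ICV) demand more samples of every state-action pair as time passes. We ask how fast this demand can grow before the agent stops meeting it. No strategy can exceed the *capacity* $\lambda^*$ of the task, the largest frequency at which all pairs can be sampled together. We prove that ICV, given a long horizon and a warm-up, sustains every rate below $(1-\rho^*)\lambda^*$, where $\rho^*$ is the optimal average reward as a fraction of $R_{\max}$. The factor $1-\rho^*$ cannot be improved, and a self-paced version approaches this limit with no rate to tune. We then give a deterministic task on which R-MAX and V-MAX with any threshold, and ICR with any schedule, collect samples more slowly than ICV by a factor $\Omega(|S|/\log|S|)$.

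## 1 Introduction

A model-based agent in Reinforcement Learning has to gather its own data, and it can sample a state-action pair only after travelling there. R-MAX [Brafman and Tennenholtz, 2002] and V-MAX [Rao and Whiteson, 2012] direct this travel by being optimistic about pairs with fewer than $m$ samples. Zhang *et al.* [2015] let $m$ grow by $\Delta m$ per timestep, which yields ICR and ICV.

All four strategies have the PAC-MDP bound of [Strehl *et al.*, 2009]. The sharper bound of Zhang *et al.* needs a signal from the environment and does not distinguish ICR from ICV. Yet ICV is the fastest in their experiments, with $\Delta m$ tuned by hand. This raises a question that a fixed threshold does not pose: *which rates $\Delta m$ can the agent keep up with?*

The closest earlier work designs algorithms for collecting samples. In a task of diameter $D$, Tarbouriech *et al.* [2021] collect $B$ prescribed samples in $\tilde O(BD+D^{3/2}|S|^2|A|)$ steps by heading for under-sampled states. Al-Marjani *et al.* [2023] nearly match an instance-wise lower bound in episodic tasks. Others optimize a concave function of the visit frequencies by planning for its gradient [Hazan *et al.*, 2019; Tarbouriech and Lazaric, 2019]. The method of Cheung [2019] does this in any communicating task, so a purpose-built algorithm can approach capacity. To our knowledge, no such guarantee is known for any of the four strategies above, nor any unconditional separation of increasing from fixed thresholds.

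In this paper, we show that ICV can run close to capacity in every communicating task, while giving up little more reward than its sampling rate requires. We also show that the other three strategies can lose a factor almost linear in the number of states, however they are tuned. Thus the graded optimism of V-MAX and the increasing threshold achieve together what neither achieves alone.

The reason is that a gradually rising threshold keeps every pair *almost* known. In this regime the planner of V-MAX imitates the MaxWeight rule of queueing theory [Tassiulas and Ephremides, 1992]. Once this is established, we use drift arguments from that field [Neely, 2010]. Our lower bound is related to the known inefficiency of greedy exploration in directed graphs [Albers and Henzinger, 2000].

## 2 Background

We consider a finite MDP with states $S$ and state-action pairs $Z$. The available actions may depend on the state. For $z=(s,a)$, the next state has distribution $P_z$, and $P_zf$ is the expectation of $f$ under it.

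Rewards are determined by the transition. They are scaled by the bound $R_{\max}$ given to the agent, so they lie in $[0,1]$. Let $r(z)$ be the mean reward and $c(z)=1-r(z)$ the *cost*. For the discount factor $\gamma$, put $\beta=1-\gamma$ and $V_{\max}=1/\beta$.

The MDP is *communicating*: any state can be reached from any other in expected time at most $D$, where $D\ge1$ [Jaksch *et al.*, 2010].

Let $n_t(z)$ count the executions of $z$ before step $t$. The current threshold is a positive integer $m_t$, called the *level*. It is constant for R-MAX and V-MAX, and nondecreasing for ICR and ICV. Each pair has a *weight*

$$\theta_t(z)=\begin{cases}\mathbb I(n_t(z)\ge m_t)&\text{for R-MAX and ICR},\\ \min(n_t(z)/m_t,\,1)&\text{for V-MAX and ICV}.\end{cases}$$

In the optimistic model, $z$ follows its maximum likelihood estimate with probability $\theta_t(z)$. Otherwise it yields the value $V_{\max}$. The gap $G$ between $V_{\max}$ and the optimistic value function therefore solves

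$$G(s)=\min_{z=(s,a)}\ \theta(z)\big(c(z)+\gamma P_zG\big),\tag{1}$$

with $\theta=\theta_t$ and with $c,P$ replaced by their estimates. We call the expression being minimized the *score* of $z$. The agent executes an action of least score. We write $G_\theta$ for the solution of (1) with the true $c$ and $P$.

We assume exact planning and impose no cap $m_{\max}$. Ties are broken arbitrarily unless stated otherwise.

An *occupancy* is a probability vector $\mu$ on $Z$ such that

$$\sum_{z=(s,a)}\mu(z)\big(P_zf-f(s)\big)=0\qquad\text{for all }f:S\to\mathbb R.\tag{2}$$

Every stationary policy has an occupancy, and the optimal average reward is $\rho^*=\max_\mu\mu\cdot r$ [Puterman, 1994]. We put $\kappa=1-\rho^*$ and assume $\kappa>0$. Note that $\kappa$ is close to 1 when rewards are sparse or when $R_{\max}$ is chosen generously.

## 3 The Speed Limit of Increasing Cautiousness

We first describe what any strategy can achieve, even with full knowledge of the task.

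**Definition 3.1.** The *capacity* of the task is $\lambda^*=\max_\mu\min_z\mu(z)$, where $\mu$ ranges over occupancies. The *price* of a rate $\lambda\le\lambda^*$ is

$$\ell(\lambda)=\rho^*-\max\{\mu\cdot r:\ \mu(z)\ge\lambda\text{ for all }z\}.$$

The uniformly random policy has a positive occupancy, so $0<\lambda^*\le1/|Z|$. The following observation is standard.

**Proposition 3.2.** *Under any strategy, almost surely, $\limsup_t\min_z n_t(z)/t\le\lambda^*$. Moreover, if $\liminf_t\min_z n_t(z)/t\ge\lambda$, then $\liminf_t(\rho^*-r\cdot n_t/t)\ge\ell(\lambda)$.*

*Proof.* The terms $P_{z_t}f-f(s_{t+1})$ are bounded martingale differences. By the strong law, every limit point of $n_t/t$ satisfies (2). Both claims follow. □

### 3.1 What ICV Optimizes

We begin with bounds on the solution of (1).

**Lemma 3.3.** *For all $\theta\in[0,1]^Z$, we have $0\le G_\theta\le1/\beta$ and $\max G_\theta\le\min G_\theta+D$. If some weight is at most $1-d$, where $d>0$, then $\max G_\theta\le(D+1)/d$.*

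*Proof.* The right side of (1) is a $\gamma$-contraction that preserves $[0,1/\beta]^S$. Every pair satisfies $G_\theta(s)\le1+P_zG_\theta$. Iterating this along a fastest policy to a minimizer of $G_\theta$ gives the second claim. If $\theta(s,a)\le1-d$, then

$$\max G_\theta\le D+G_\theta(s)\le D+(1-d)(1+\max G_\theta),$$

which gives the third. □

For the rest of Section 3, the agent is ICV. Its level starts at $m_0$ and rises by at most one per step.

We divide time into consecutive *windows*. A window that starts at level $m$ has length $L=\lceil\sqrt m\rceil$. It is *regular* if it is among the first $m^2$ windows that start at that level. For a given window, $\theta$ denotes the weights at its start, and $\hat\mu$ denotes the frequencies of the pairs executed in it.

Let $\mathcal E$ be the event that both of the following hold.

- Every estimate $\hat P_z$ based on $n\ge\sqrt{m_0}$ samples satisfies $\|\hat P_z-P_z\|_1\le|S|n^{-1/4}$.
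- In every regular window, $|\sum_t(P_{z_t}f-f(s_{t+1}))|\le L^{3/4}/\beta$ for $f=G_\theta$ and for $f=G_{\mathbf 1}$, where $\mathbf 1$ is the all-ones weight vector.

Both functions are determined when the window starts. The Hoeffding and Azuma inequalities therefore bound the probability that $\mathcal E$ fails by

$$\sum_{n\ge\sqrt{m_0}}2|S||Z|e^{-2\sqrt n}+\sum_{m\ge m_0}4m^2e^{-m^{1/4}/2}.$$

We write $\epsilon_m$ for an error of size at most $Cm^{-1/8}$, where $C$ is a polynomial in $|Z|$ and $1/\beta$ that may change from line to line. We take $m_0$ large enough that $\Pr(\mathcal E)\ge1-\delta$ and every such error is at most $\beta^2$. A polynomial in $|Z|$, $1/\beta$ and $\ln(1/\delta)$ suffices. **All statements in the rest of this section are made on $\mathcal E$.**

**Lemma 3.4.** *In a regular window, every executed pair $z=(s,a)$ satisfies*

$$\theta(z)\big(c(z)+\gamma P_zG_\theta\big)\le G_\theta(s)+\epsilon_m.\tag{3}$$

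*Moreover,*

$$\Big|\sum_z\hat\mu(z)\big(P_zf-f(s)\big)\Big|\le\epsilon_m\qquad\text{for }f\in\{G_\theta,G_{\mathbf 1}\},\tag{4}$$

$$\hat\mu\cdot c\ge\kappa-\beta D-\epsilon_m.\tag{5}$$

*Proof.* During the window, each weight moves by at most $L/m$. A pair with at least $\sqrt m$ samples has model error at most $|S|m^{-1/8}$, and any other pair has weight at most $m^{-1/2}$. Hence, for every function in $[0,1/\beta]^S$, the agent's scores are within $\epsilon_m$ of those computed from $\theta,c,P$. By contraction, the two fixed points differ by at most $\epsilon_m/\beta$. This proves (3).

Inequality (4) follows from $\mathcal E$ by telescoping.

Finally, every pair satisfies

$$\beta G_{\mathbf 1}(s)\le c(z)+\gamma\big(P_zG_{\mathbf 1}-G_{\mathbf 1}(s)\big),$$

with equality for minimizing actions. Averaging over an occupancy of a minimizing policy gives $\beta\max G_{\mathbf 1}\ge\kappa$. By Lemma 3.3, $\beta\min G_{\mathbf 1}\ge\kappa-\beta D$. Averaging the same inequality over $\hat\mu$ now gives (5). □

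Define the *shortfall* of a pair and the total shortfall by

$$x_t(z)=\Big(\frac{m_t}{n_t(z)}-1\Big)_+=\frac1{\theta_t(z)}-1,\qquad X_t=\sum_zx_t(z).$$

Without a subscript, these refer to the start of the window.

The next lemma is the central step. When shortfalls are small, ICV nearly maximizes $(\mu\cdot x+\beta)/(\mu\cdot c)$ over all occupancies. In other words, it maximizes the shortfall served per unit of cost in the long run.

**Lemma 3.5.** *Consider a regular window with $\|x\|_\infty\le1$. Let $e=(\rho^*-\hat\mu\cdot r)_+$ be its loss of reward, and let $\zeta\ge D(\|x\|_\infty+3\beta)$. Then every occupancy $\mu$ satisfies*

$$(\mu\cdot c)(\hat\mu\cdot x+\beta)\ \ge\ (\kappa+e-\zeta)(\mu\cdot x+\beta).\tag{6}$$

*In particular, if $\zeta\le\kappa$, then*

$$\hat\mu\cdot x+\beta\ \ge\ (\kappa-\zeta)(\lambda^*X+\beta).\tag{7}$$

*Proof.* Let $G=G_\theta$ and $g=\min G$. Dividing the inequalities in (1) by $\theta(z)$ shows that every pair satisfies

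$$(x(z)+\beta)\,G(s)\le c(z)+\gamma\big(P_zG-G(s)\big).$$

Averaging over $\mu$ gives

$$g(\mu\cdot x+\beta)\le\mu\cdot c.$$

By (3), the pairwise inequality is an equality up to $\epsilon_m$ for executed pairs. Averaging over $\hat\mu$, and using (4) and $G\le g+D$, we get $(g+D)(\hat\mu\cdot x+\beta)\ge\hat\mu\cdot c-\epsilon_m$. Since $\kappa+e=\max(\kappa,\hat\mu\cdot c)$, inequality (5) then yields

$$g(\hat\mu\cdot x+\beta)\ge\kappa+e-\zeta.$$

Multiplying this by $\mu\cdot x+\beta$ and applying the bound on $g(\mu\cdot x+\beta)$ proves (6). For (7), take an occupancy that attains $\lambda^*$ and use $\mu\cdot c\le1$. □

Shortfalls are large at the start of learning. We make them small by holding the level at $m_0$ for a *warm-up* of $t_0=\lceil m_0^{3/2}\rceil$ steps.

**Lemma 3.6.** *Suppose that $\beta D\le\kappa/16$ and that the level is $m_0$ up to step $t_0$. Then $X_t\le16\beta D/(\kappa\lambda^*)$ for $t_0/2\le t\le t_0$.*

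*Proof.* Put $d=8\beta D/\kappa\le1/2$. Consider a warm-up window that starts with some weight at most $1-d$. It is regular, and Lemma 3.3 gives $\beta\max G_\theta\le\kappa/4$. Since $c(z)+\gamma P_zG_\theta\le1/\beta$, inequality (3) implies that executed pairs satisfy

$$\frac{1-\theta(z)}{\beta}\ge c(z)+P_zG_\theta-G_\theta(s)-\frac\kappa4-\epsilon_m.$$

By (4) and (5), $\hat\mu\cdot(\mathbf 1-\theta)\ge\beta\kappa/2$. So at least a fraction $\beta\kappa/2$ of the window is spent on pairs that had fewer than $m_0$ samples at its start.

Each pair accounts for at most $m_0+L\le2m_0$ such steps in total. These windows therefore last at most $4|Z|m_0/(\beta\kappa)$ steps altogether, which is less than $t_0/2$ for polynomially large $m_0$. For the rest of the warm-up all weights exceed $1-d$, so $X_t\le2d|Z|\le2d/\lambda^*$. □

### 3.2 Rate Analysis for ICV

We measure how far the agent is behind by

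$$\Phi_t=m_t\sum_z\psi(x_t(z)),\qquad \psi(x)=\ln(1+x)-\frac{x}{1+x},$$

with $\Phi_t=\infty$ if some pair is untried. Since $\psi'(x)=x/(1+x)^2$,

$$\frac{\Phi_t}{m_t}\le\frac{X_t^2}2,\qquad\text{and}\qquad \|x_t\|_\infty\le\sqrt{8\Phi_t/m_t}\quad\text{if }\ \frac{\Phi_t}{m_t}\le\frac18.\tag{8}$$

A pair with count $n$ contributes $m\ln(m/n)-m+n$ to $\Phi$ if $n\le m$, and zero otherwise. This contribution has derivative $-x$ in $n$, and derivative $\ln(1+x)\le x$ in $m$.

In a window that starts at $t$ with $\|x\|_\infty\le1$, each shortfall moves by at most $4L/m$. The mean value theorem therefore gives, for $t\le t'\le t+L$,

$$\Phi_{t'}-\Phi_t\le(m_{t'}-m_t)X-\sum_{t\le\tau<t'}x(z_\tau)+L\epsilon_m.\tag{9}$$

We can now state the main result.

**Theorem 3.7.** *Let $0<\lambda<\kappa\lambda^*$ and $\eta,\delta\in(0,1)$. Put $\sigma=\kappa-\lambda/\lambda^*$, and suppose that*

$$1-\gamma\le\frac{\eta\sigma^3\lambda^*}{512D^2}.$$

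*Run ICV with $\Delta m=\lambda$ after the warm-up, that is, with $m_t=m_0+\lfloor\lambda(t-t_0)_+\rfloor$. If $m_0$ exceeds a fixed polynomial in $|Z|$, $1/\beta$, $1/\lambda$ and $\ln(1/\delta)$, then with probability at least $1-\delta$:*

1. *$n_t(z)\ge(1-\eta)m_t$ for every pair $z$ and every $t\ge t_0$;*
2. *the long-run loss of reward satisfies*

$$\limsup_{t\to\infty}\Big(\rho^*-\frac{r\cdot n_t}{t}\Big)\le\Big(1+\frac{\rho^*\lambda}{\kappa\lambda^*-\lambda}\Big)\ell(\lambda)+\eta.$$

*Proof.* No level lasts more than $t_0+1/\lambda+1\le m_0^2$ steps, so all windows are regular. Put

$$b=\frac{16\beta D}{\sigma\lambda^*},\qquad \zeta=4Db.$$

Then $16\beta\le b\le1/32$ and $\zeta\le\eta\sigma^2/8$. Define the *drift* of a window as $\Delta=\lambda X-\hat\mu\cdot x$.

*Part 1.* We show by induction that $\Phi/m\le b^2$ at the start of each window, beginning with the window that contains $t_0$. The base case follows from Lemma 3.6 and (8).

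Suppose the bound holds at the start of a window. By (8), $\|x\|_\infty\le3b$, so Lemma 3.5 applies with our $\zeta$. Inequality (7) gives

$$\Delta\le-(\sigma-\zeta)\lambda^*X+(\rho^*+\zeta)\beta,\tag{10}$$

and (9) gives

$$\Phi_{t+L}-\Phi_t\le L(\Delta+\epsilon_m).\tag{11}$$

If $X\ge b$, then $\Delta\le-\sigma\lambda^*b/2+\beta\le-7\beta$. Hence $\Phi$ decreases, and so does $\Phi/m$. If $X<b$, then $\Phi/m$ starts below $b^2/2$ and grows by at most $2L/m\le b^2/2$. This completes the induction.

Inside these windows, every shortfall is at most $3b+\epsilon_m\le\eta$. This proves Part 1.

*Part 2.* Let $\langle\cdot\rangle$ denote the length-weighted average over the first $J$ of these windows, and let $J\to\infty$. We have $\Phi\ge0$ and $\epsilon_m\to0$, so summing (11) gives $\liminf\langle\Delta\rangle\ge0$.

Put $W=\lambda X+\beta$. Averaging (10) and using $\lambda=(\kappa-\sigma)\lambda^*$ gives

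$$\limsup\frac{\langle W\rangle}\beta\le F(\zeta),\qquad\text{where }F(y)=1+\frac{(\kappa-\sigma)(\rho^*+y)}{\sigma-y}.$$

Now apply (6) to an occupancy that attains $\ell=\ell(\lambda)$. It has $\mu\cdot c=\kappa+\ell$ and $\mu\cdot x\ge\lambda X$. Thus

$$(\kappa+\ell)(W-\Delta)\ge(\kappa+e-\zeta)W.$$

Since $W\ge\beta$ and $e\ge0$, it follows that

$$\beta e\le(\ell+\zeta)W-(\kappa+\ell)\Delta.$$

Averaging yields $\limsup\langle e\rangle\le(\ell+\zeta)F(\zeta)$.

Finally, $\ell\le1$, $F(\zeta)-F(0)\le2\zeta/\sigma^2$ and $F(\zeta)\le3/\sigma$. So the bound is at most $\ell F(0)+5\zeta/\sigma^2\le\ell F(0)+\eta$, and $F(0)$ is the factor in the statement. The warm-up and the last incomplete window do not affect the limit. □

The factor in Part 2 tends to 1 as either $\rho^*$ or $\lambda/\lambda^*$ tends to 0. With sparse rewards, ICV thus approaches both limits in Proposition 3.2, although it never solves the linear programs that define them.

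### 3.3 Self-Paced ICV

Choosing $\Delta m$ in Theorem 3.7 requires some knowledge of $\lambda^*$. However, $\Phi_t$ depends only on the counts and the level, so the agent can use it to set its own pace:

$$m_{t+1}=\begin{cases}m_t+1&\text{if }\Phi_t\le(1-\gamma)m_t,\\ m_t&\text{otherwise.}\end{cases}\tag{12}$$

**Theorem 3.8.** *Suppose that $\sqrt\beta\le\kappa\lambda^*/(16D)$ and that $m_0$ exceeds a fixed polynomial in $|Z|$, $1/\beta$ and $\ln(1/\delta)$. With probability at least $1-\delta$, ICV with rule (12) satisfies*

$$n_t(z)\ge\big(\kappa\lambda^*-10D\sqrt{1-\gamma}\,\big)(t-2t_0)\qquad\text{for all }z\text{ and }t.$$

*Proof.* By Lemma 3.6 and (8), the test in (12) is passed at some step no later than $t_0$. From then on,

$$\Phi_t\le\beta m_t+|Z|.\tag{13}$$

Indeed, $\Phi$ can grow only when the level rises, and a rise permitted by (12) adds at most 1 per pair. By (8), all shortfalls are then at most $3\sqrt\beta$.

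Consider a regular window that starts at a later step $t$, and let $\hat\lambda=(m_{t+L}-m_t)/L$. We claim that

$$\hat\lambda\ge\lambda_1:=\kappa\lambda^*-6D\sqrt\beta>0.$$

If the level rises at every step of the window, then $\hat\lambda=1$. Otherwise, let $t'$ be the last step at which it does not rise. Then $\Phi_{t'}>\beta m_{t'}$. By (8), $X\ge\sqrt{2\beta}-\epsilon_m\ge\sqrt\beta$. By (13), $\Phi_{t'}\ge\Phi_t-|Z|$, so (9) gives

$$\sum_{t\le\tau<t'}x(z_\tau)\le(m_{t'}-m_t)X+L\epsilon_m.$$

Each step of the window after $t'$ raises the level and has $x(z_\tau)\le X$. Hence $\hat\mu\cdot x\le\hat\lambda X+\epsilon_m$. Applying (7) with $\zeta=4D\sqrt\beta$, we obtain

$$\hat\lambda\ge(\kappa-\zeta)\lambda^*-\frac{\beta+\epsilon_m}{X}\ge\lambda_1,$$

as claimed.

Each such window raises the level, so by induction all windows are regular. The first of them starts by step $2t_0$, and the window in progress at step $t$ has length at most $\sqrt\beta\,m_t$. Therefore $(1+\sqrt\beta)m_t\ge\lambda_1(t-2t_0)$. Together with $n_t(z)\ge m_t/(1+3\sqrt\beta)$, this proves the theorem. □

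## 4 Hard Tasks

We study two families of tasks. The first separates ICV from the other three strategies. The second shows that the factor $\kappa$ in our rates is necessary. Both families are deterministic, so every tried pair is modelled exactly and the agent's solution of (1) is $G_{\theta_t}$.

### 4.1 Comparing the Four Strategies

The *ladder* of height $k$ has states $u_1,\dots,u_k$ and $v_1,\dots,v_k$. The agent starts at $u_1$, which we also call $v_0$.

- At $u_i$, the agent can *cross* to $v_i$. If $i<k$, it can instead *climb* to $u_{i+1}$.
- At $v_i$, there are one *main* action and $k$ *side* actions. All of them lead to $v_{i-1}$.
- Main actions pay a fixed reward $r_0\in(0,1/2]$. All other actions pay nothing.

A run consists of *trips* from $u_1$ back to $u_1$. A trip of *height* $i$ crosses at $u_i$ and takes $2i$ steps.

We have $|S|=2k$ and $\kappa\ge3/4$, and we may take $D=2k-1$. One trip of each height below $k$, together with $k+1$ trips of height $k$, can execute every pair. This takes $3k^2+k$ steps, so $\lambda^*\ge1/(4k^2)$.

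**Theorem 4.1.** *There is a constant $c_0>0$ such that the following hold on the ladder for all large $k$, all integers $n\ge1$ and all $\gamma\in[0.9,1)$.*

1. *Run ICR with uniformly random tie-breaking and any nondecreasing schedule, which may depend on the history. This includes R-MAX with any threshold. With probability at least $1-k^22^{-k/4}$, it executes side actions at $v_k$ fewer than $kn$ times in the first $k^3n/64$ steps.*
2. *V-MAX with any threshold executes side actions at $v_k$ fewer than $kn$ times in the first $c_0k^3n/\log k$ steps.*
3. *Suppose $1-\gamma\le c_0/k^4$. Run ICV as in Theorem 3.7 with $\lambda=\lambda^*/2$ and $\eta=1/2$. If $n\ge t_0$, then with probability at least $1-\delta$ it executes every pair at least $n$ times in the first $17k^2n$ steps.*

*Proof.* Part 3 follows from Theorem 3.7, since $\sigma\ge1/4$ and $\lambda\ge1/(8k^2)$.

For the other parts, call a pair *unknown* if its count is below the level. A side action of weight 1 has a strictly larger score than the main action at the same state. Hence

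$$\text{a side action is executed only while it is unknown.}\tag{14}$$

*Part 1.* Under ICR, $G(s)=0$ exactly when $s$ has an unknown action, and in that case the agent executes one. Put $M=kn/16\ge1$ and $T=Mk^2/4=k^3n/64$. We split the first $T$ steps into an early phase, in which the level is at most $M$, and a late phase.

Consider the trips completed in the early phase. Let $h_i$ be the number of them that have height $i$. Let $Y_i$ be the number of side actions they execute at $v_i$.

Fix $i\le k-2$. Say that a trip *skips* $i$ if its height is at least $i+2$ and $v_i$ has an unknown action when the trip leaves $u_i$.

In a trip that skips $i$, the climb at $u_{i+1}$ is unknown when it is executed. There are two cases.

- If the climb at $u_i$ was unknown, the claim holds because the higher climb has no more samples than the lower one.
- If the climb at $u_i$ was known, its score was $1+\gamma G(u_{i+1})$, while crossing had score at most 1. So $G(u_{i+1})=0$, and the agent executes an unknown action at $u_{i+1}$.

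Consequently, at most $M$ of the trips skip $i$. We use this fact twice.

First,

$$Y_i\ge Y_k-M-1.$$

To see this, take the last trip of height $k$ that does not skip $i$. If there is none, then $Y_k\le M$. Otherwise, let $m$ be the level when this trip leaves $u_i$. At that moment the side actions at $v_i$ have at least $km$ executions, and by (14) those at $v_k$ have at most $km$. This trip and the later ones add at most $M+1$ to $Y_k$.

Second,

$$Y_i\le h_i+h_{i+1}+2M.$$

Indeed, suppose a trip of height at least $i+2$ executes a side action at $v_i$. By (14), either it skips $i$ or the level rises during it. Each alternative covers at most $M$ trips.

Suppose that $Y_k\ge kn/2=8M$. Then $h_i+h_{i+1}\ge4M$ for all $i\le k-2$, and the trips take

$$\sum_i2ih_i\ge\sum_{i\le k-2}i(h_i+h_{i+1})\ge2M(k-1)(k-2)>T$$

steps. This is impossible, so $Y_k<kn/2$.

Now consider a trip that starts in the late phase. At most $T/k=Mk/4$ earlier trips had height at least $k/2$. So at least $k/4-1$ of the crossings at heights $k/2\le i<k$ have at most $M$ samples, and these crossings are unknown. At each of them, the agent climbs with probability at most $1/2$. The trip therefore has height $k$ with conditional probability at most $2^{1-k/4}$.

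There are at most $T$ such trips. By Markov's inequality, fewer than $kn/4$ of them have height $k$, except with probability at most $k^22^{-k/4}$. At most one trip straddles the two phases. The total is thus below $kn/2+kn/4+1\le kn$.

*Part 2.* Let $m$ be the threshold. By (14), we may assume $m\ge n$. Let $N_i$ be the current number of completed trips of height at least $i$. We stop the run when $N_k$ reaches $kn$; if it never does, there is nothing to prove. A trip lasts at most $2k$ steps, so it suffices to show that the stopped run has length $\Omega(k^3n/\log k)$.

Define the *frontier* $j$ as the largest index with $N_j\ge km/2$, or 0 if there is none. Put $w=\lceil\log_2(4k)\rceil+4$.

Consider the ascent of a trip that starts with frontier $j<k$. Each $v_i$ with $i>j$ has a side action of weight below $1/2$. Hence

$$G(v_i)\le\tfrac12\big(1+G(v_{i-1})\big)\qquad\text{for }i>j,$$

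and Lemma 3.3 gives $\max G\le4k$. It follows that $G(v_i)\le2$ for $i\ge j+w-4$. At these heights, the score of crossing is at most three times its weight. This has two consequences.

**(a)** If the agent climbs at $u_i$ with $i\ge j+w-4$, then the weight of that climb is at most three times the weight of crossing at $u_i$.

**(b)** If the trip has height at least $i$, where $i\ge j+w$, then it started with $N_i<m$.

For (a), note that the score of a climb is at least its weight. For (b), suppose instead that $N_i\ge m$. Then the four climbs from $u_{i-4}$ to $u_i$ have weight 1, and executing them changes no weight. So $G(u_{i-4})\ge1+\gamma+\gamma^2+\gamma^3>3$, which exceeds the score of crossing there. This is a contradiction.

*Case 1: the frontier reaches $k/4$.* Let $q\ge1$ be an integer with $(q+1)w\le k/4$. By (b), when $N_{qw}$ first reaches $km/2$, we still have $N_{(q+1)w}\le m$. Bringing $N_{(q+1)w}$ to $km/2$ then takes at least $(k/2-1)m$ further trips, each of length at least $2(q+1)w$. These periods are disjoint for different $q$. Their lengths sum to $\Omega(k^3m/w)=\Omega(k^3n/\log k)$.

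*Case 2: the frontier stays below $k/4$.* For large $k$, (b) gives $N_k\le m$, so $m\ge kn$. For each $k/2\le i<k$, apply (a) to the last climb at $u_i$. In terms of the final counts,

$$3(N_i-N_{i+1})\ge\min(N_{i+1}-1,\,m)\ge kn-1.$$

So there are at least $(kn-1)/3$ trips of each of these heights. They take $\Omega(k^3n)$ steps. □

In Parts 1 and 2, some side action still has fewer than $n$ samples. Table 1 summarizes the comparison.

| Optimism | Fixed level | Increasing level |
|---|---|---|
| All or nothing | R-MAX: $\Omega(k^3n)$ | ICR: $\Omega(k^3n)$ |
| Graded | V-MAX: $\Omega(k^3n/\log k)$ | ICV: $O(k^2n)$ |

Table 1: Steps needed to sample every pair of the ladder $n$ times, for a long horizon and large $n$.

For R-MAX, a gap of order $|S|$ is the largest possible in deterministic tasks with rewards at most $1/2$ and $\beta<1/(2|S|)$. While some pair is unknown, Lemma 3.3 gives $G<|S|$, so each greedy known step strictly decreases $G$. An unknown pair is therefore executed at least once every $|S|$ steps. With threshold $n$, R-MAX finishes within $|S||Z|n\le|S|n/\lambda^*$ steps.

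The separation also applies to the time needed to discover a reward. Choose one side action at $v_k$ uniformly at random. Change it so that, with probability $1/(100n)$, it leads to $u_1$ and pays 1. If $r_0\le1/(1000kn)$, every policy that earns 90% of the optimal average reward must use this action.

**Corollary 4.2.** *Under the conditions of Theorem 4.1 with $\delta=0.01$, ICV observes this reward within $8500k^2n$ steps with probability at least $0.98$. R-MAX, V-MAX and ICR, however tuned, observe it within $c_0k^3n/\log k$ steps with probability at most $0.02$.*

*Proof.* Until the reward is observed, the run can be coupled with a run on the original ladder. In that run, Part 3 gives ICV $500n$ samples of the chosen action, so it fails with probability at most $\delta+e^{-5}$. For the other strategies, on the events in Parts 1 and 2, the randomly chosen action has fewer than $n$ samples on average. They succeed with probability at most $1/100+k^22^{-k/4}$. □

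### 4.2 Illustrating the Effect of Rewards

Lemma 3.5 measures progress per unit of cost, and rewarded steps are cheap. ICV may therefore prefer a slow rewarded route to a fast unrewarded one. This accounts for the factor $\kappa$.

**Proposition 4.3.** *Fix $\rho,\eta\in(0,1)$. There is a sequence of tasks with $\rho^*\to\rho$ for which the following holds whenever $\gamma$ is close enough to 1. If $m_t/t\to\lambda$ and ICV satisfies $\min_zn_t(z)\ge(1-\eta)m_t$ for all large $t$, then*

$$\lambda\le(1+o(1))\,\frac{\kappa\lambda^*}{1-\eta}.$$

*Proof.* Join a state $u$ to a state $v$ by two one-way paths. The short path has $k$ steps and pays nothing. The long path has $k'=\lfloor(k-1)/(1-\rho)\rfloor$ steps, each paying $\rho$. From $v$, there are $k$ unrewarded actions back to $u$. As $k\to\infty$, we have $k'\ge k$, $\rho^*\to\rho$ and $1/\lambda^*\le(1+o(1))k^2$.

Take $\gamma$ such that $(1-\gamma^k)/\beta>k-1$. Suppose the agent is at $u$ and the short path has been used at least $m_t$ times. Its score then exceeds $k-1+\gamma^kG(v)$. The score of the long path is at most $(1-\rho)k'+\gamma^{k'}G(v)$, which is smaller. So the short path is used at most $m_t$ times by step $t$.

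Keeping up at $v$ thus requires at least $((1-\eta)k-1)m_t$ traversals of the long path. Hence $1/\lambda\ge((1-\eta)k-1)k'$, which gives the claim. □

## 5 Conclusion and Discussion

The rate of increasing cautiousness has a natural scale, the capacity of the task. ICV sustains every rate below $(1-\rho^*)\lambda^*$, this threshold is sharp in the worst case, and a test on the visit counts finds the pace automatically. On the ladder, removing either the graded optimism or the increasing level costs a factor almost linear in $|S|$. Increasing cautiousness thus has a provable benefit that needs no signal from the environment.

Our results concern sampling time and average reward, and they do not improve PAC-MDP mistake bounds. The positive results assume a long horizon and a polynomially large initial level. They therefore do not cover the setting $m_0=2$ used in the experiments of Zhang *et al.* [2015], although they favor the same strategy. We have not optimized the polynomials.

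The analysis also relies on the warm-up to make the shortfalls small. Whether ICV can always recover from large shortfalls while its level keeps rising remains open.
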